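# When Is Minwise Hashing Optimal? A Threshold in the Arity of k-Way Resemblance

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise hashing separates $k$-tuples of sets with resemblance at least $R_0$ from those with resemblance at most $cR_0$. Its exponent, $\rho=\frac{\log 1/R_0}{\log 1/(cR_0)}$, is the same for every $k$. We ask for which $k$ this exponent is the best that a locality sensitive hash can achieve, and find a threshold near $k=1/\rho$. For $k<1/\rho$ we construct a hash family with a strictly smaller exponent, with no assumption on set sizes. For $k\ge 1/\rho+O(\log\frac{2}{1-R_0})$ we prove that minwise hashing is **exactly optimal**, for every $R_0$ and $c$. When $R_0\le 1/9$, it suffices that $k\ge\max\{5,1/\rho+2\}$. The main tool is a sharp inequality for correlated random sets, in which subcubes are extremal and the exponent can be tuned continuously.

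## 1 Introduction and Motivation

The $k$-way resemblance of sets $S_1,\dots,S_k\subseteq\Omega=\{0,\dots,D-1\}$ is
$$\mathcal R^{k-way}=\frac{|S_1\cap\dots\cap S_k|}{|S_1\cup\dots\cup S_k|}.$$
Shrivastava and Li [12] built search algorithms for this similarity on minwise hashing [2]. They pointed out that a scheme for $k$ sets also serves every smaller number of sets, and they called their analysis tight because any improvement would carry over to pairs. Since then, pairwise minwise hashing has been improved [5, 1]. This suggests a question that only makes sense in the $k$-way setting:

*How many sets must a hash function compare at once before minwise hashing can no longer be beaten?*

Call this number the **critical arity** $k^*$. It is not obvious that it is finite, since the best exponent might only approach $\rho$ as $k$ grows, or stay bounded away from it. We prove **three** things about it.

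**(i) Small arity.** Always $k^*\ge 1/\rho$ (Theorem 1). In particular, all three 3-way algorithms of [12] can be made polynomially faster when $\rho<1/3$.

**(ii) Three sets can be enough.** Minwise hashing is an optimal 3-way hash when $\rho$ is $1/2$, $2/3$ or $3/4$, whatever the value of $R_0$ (Theorem 2).

**(iii) Large arity.** The critical arity is always finite, and $k^*\le 1/\rho+O(\log\frac2{1-R_0})$ (Theorem 4). If $R_0\le1/9$, or if $\rho\le(1-R_0)/32$, then Theorems 1 and 3 give
$$\lceil 1/\rho\rceil\le k^*\le\max\{5,\lceil1/\rho\rceil+2\}.$$

**Scope.** Our lower bounds concern data-independent families that apply one hash function to each set individually, as in the close pair and best cluster algorithms of [12]. They are not lower bounds for arbitrary data structures. The gain in (i) is small, and its role is to locate the threshold.

**Organization.** Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the new hash family. Sections 5 and 6 prove the lower bounds, and Section 7 evaluates them at concrete thresholds.

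## 2 Minwise Hashing and Locality Sensitive Hashing (LSH)

Throughout, we abbreviate $r=R_0$ and $s=cR_0$, so that $0<s<r<1$ and $s=r^{1/\rho}$. A tuple of sets with nonempty union is *near* if its resemblance is at least $r$, and *far* if it is at most $s$. Sets in a tuple may repeat. A tuple *collides* under $h$ if all its sets receive the same hash value.

**Definition 1** (*$k$-way LSH* [7, 12]). *A random function $h$ on the subsets of $\Omega$ is $k$-way $(r,s,p_1,p_2)$-sensitive if each near $k$-tuple collides with probability at least $p_1$, and each far $k$-tuple with probability at most $p_2$. Its exponent is $\frac{\log 1/p_1}{\log 1/p_2}$.*

Under minwise hashing, the collision probability of a tuple equals its resemblance, so the exponent is $\rho$.

The problems studied in [12] ask for a triple of resemblance at least $s$, given that a near triple exists. In $c$-Near Neighbor ($c$-NN), $c$-Close Pair ($c$-CP) and $c$-Best Cluster ($c$-BC), respectively one, two and three of the sets come from a collection of size $n$. The others are queries.

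**Fact 1** [12]. *A 3-way sensitive family with constant $p_1,p_2$ and exponent $\rho'$ solves $c$-NN with query time $O(n^{\rho'}\log n)$ and space $O(n^{1+\rho'})$, $c$-CP with query time $O(n^{2\rho'}\log n)$ and space $O(n^{1+2\rho'})$, and $c$-BC in time $O(n^{1+2\rho'}\log n)$.*

Time here counts hash and resemblance evaluations. The bounds are stated in [12] for minwise hashing, but their proofs use only $p_1$ and $p_2$.

**Earlier work on optimality.** For pairs of sets of equal size, Christiani and Pagh [5] obtained the exponent $\log\frac{2r}{1+r}/\log\frac{2s}{1+s}<\rho$. Ahle and Knudsen [1] improved on this with supermajority filters, which handle any prescribed pair of set sizes. Both papers also prove lower bounds for pairs. In Hamming space, O'Donnell, Wu and Zhou [11], following [10], showed that bit sampling is asymptotically optimal at small distances. Kaplan and Tenenbaum [9] constructed hashes for queries with several points, under similarities that aggregate pairwise ones.

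We know of no earlier proof that minwise hashing has exactly the optimal exponent at fixed thresholds. For $\rho<1/2$, no pairwise lower bound could give one, by Theorem 1 below.

## 3 Formulation of the Critical Arity

**Definition 2.** *A pair $0<p_2<p_1<1$ is achievable at arity $k$ if a $k$-way $(r,s,p_1,p_2)$-sensitive family exists for every $D$. Let $\rho_k$ be the infimum of the exponents of achievable pairs.*

Some such restriction is needed, as it is in [11]. One could pick a random near tuple, put its sets in one bucket, and isolate all other sets. This gives $p_2=0$, with a uselessly small $p_1$. Probabilities that depend on $D$ are discussed at the end of Section 6.

A shorter tuple can be filled up by repeating a set, so
$$\rho_2\le\rho_3\le\dots\le\rho .$$
The critical arity is $k^*=\min\{k\ge2:\rho_k=\rho\}$.

## 4 A Better Hash Family for Small Arity

**Theorem 1** *If $2\le k<1/\rho$, then $\rho_k<\rho$. Given its stored randomness, the improving hash can be evaluated on $S$ in time $O(|S|)$, with a constant depending on $k,r,s$.* □

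A bucket of $K$ concatenated minwise hashes requires each of its sets to contain $K$ given elements. We allow a set to miss a few of them, and the smaller the set, the more it may miss. A near tuple always collects this allowance at least once, while a far tuple collects it at most $k$ times. The trade is favorable when $1/k>\rho$.

Allowing misses is the supermajority idea of [1]. Hashing a set to the first filter that accepts it is also standard [4, 5].

**Proof of Theorem 1:** We choose a small $\varepsilon>0$ and then a large integer $K$. All terms $o(K)$ are uniform in the sets and in $D$. Put
$$\eta=\varepsilon(1-r),\qquad \lambda=\varepsilon^k,\qquad W=1+\ln(1/r).$$

*Scales and filters.* Draw $\xi$ uniformly from $[0,W)$, and call the numbers $e^{\xi+iW}$, $i\in\mathbb Z$, scales. A nonempty set $S$ is assigned the smallest scale $u\ge|S|$. Define
$$z(S)=\min\{1-|S|/u,\ 1-r\},\qquad t(S)=K(1-\varepsilon z(S))-K^{2/3}.$$
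A filter at scale $u$ places an independent Poisson$(K/u)$ number of tokens on each element of $\Omega$. Each token is independently *good* with probability $\lambda$. Let $N(S)$ count the tokens on $S$. The set $S$ *passes* if all its tokens are good and $N(S)\ge t(S)$.

*A single set.* Let $\Lambda=\ln(1/\lambda)$ and $x=\varepsilon\Lambda/(1-\varepsilon)$, so that $x=\varepsilon(\Lambda+x)$. For small $\varepsilon$ we have $x\le1$ and $x^2<\varepsilon$. Write $z=z(S)$. Since $|S|/u\le1-z$,
$$\Pr(S\text{ passes})\le e^{-(\Lambda+x)t(S)}\,\mathbb E e^{xN(S)}\le\lambda^K e^{K(1-z)(e^x-1-x)+o(K)}.$$
As $e^x-1-x\le x^2$, for large $K$ we get
$$\Pr(S\text{ passes})\le\varphi:=\lambda^Ke^{\varepsilon K}.\tag{1}$$

*The hash.* At each scale, draw $M=\lfloor1/(2k\varphi)\rfloor$ independent filters. Let $h(S)$ consist of the scale of $S$ and the index of the first filter at that scale which $S$ passes. The empty set, and each set passing no filter, gets a bucket of its own. Since $M$ is a constant, evaluation takes time $O(|S|)$.

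Fix the scales. Consider $k$ sets of the same scale, and let $\psi$ be the probability that they all pass one filter. By Eq. (1), the probability that none of them passes any of the first $i$ filters is at least $1/2$, for every $i\le M$. Hence they collide with probability at least $M\psi/2$. Unless they are all equal, they collide with probability at most $M\psi$.

*Near tuples.* Let a near tuple have intersection $I$, union $U$ and resemblance $R\ge r$. With probability $1/(KW)$, some scale $u$ lies in $[\,|U|,e^{1/K}|U|\,]$. In that case every $S_j$ has scale $u$, because $r|U|\le|S_j|\le|U|$.

With probability $\lambda^Ke^{-o(K)}$, a filter at this scale puts exactly $K$ tokens on $U$, all good. Condition on this event. The tokens are then independent and uniform on $U$. Independently mark each token in $I$ as *safe* with probability $r/R$, and call all other tokens unsafe. Each token is thus safe with probability $r$. The probability of exactly $d=\lfloor\eta K\rfloor$ unsafe tokens is
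$$\binom Kd(1-r)^dr^{K-d}\ge\Big(\frac{K(1-r)}d\Big)^dr^K\ge\varepsilon^{-d}r^K.$$

Condition on this as well. Safe tokens lie in every $S_j$. Each unsafe token independently misses $S_j$ with probability
$$\frac{1-|S_j|/|U|}{1-r}\le \frac{z(S_j)}{1-r}.$$
So $S_j$ misses at most $\varepsilon z(S_j)K$ tokens in expectation. By Chebyshev's inequality, all $k$ sets pass with probability at least $1-kK^{-1/3}$. We may therefore take
$$p_1=r^K\,\varepsilon^{-\eta K}\,e^{-\varepsilon K-o(K)}.\tag{2}$$

*Far tuples.* A far tuple can collide only if its sets are nonempty and share a scale. Let $I,U$ be its intersection and union, and put
$$t_0=(1-\eta)K-K^{2/3},\qquad N=N(U),\qquad Y=N(U\setminus I).$$
If all the sets pass, then $N\ge t_0$ and each set misses at most $N-t_0$ of the tokens on $U$. Every token outside $I$ is missed by some set, so $Y\le k(N-t_0)$. This means $\lambda^N\le\lambda^{t_0}\varepsilon^Y$.

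Given $N$, each token lies in $I$ with probability at most $s$, so $\mathbb E[\varepsilon^Y\mid N]\le(s+\varepsilon)^N$. For $s+\varepsilon<1$ it follows that
$$\psi\le\lambda^{t_0}\,\mathbb E[\varepsilon^Y;\,N\ge t_0]\le\big(\lambda(s+\varepsilon)\big)^{t_0}.$$
Multiplying by $M$, we may take
$$p_2=s^K\,\varepsilon^{-k\eta K}\,e^{O(\varepsilon)K+o(K)},\tag{3}$$
where the constant in $O(\varepsilon)$ depends only on $r$ and $s$.

*The exponent.* Since $r=s^\rho$, Eqs. (2) and (3) give
$$\frac1K\Big(\rho\ln\frac1{p_2}-\ln\frac1{p_1}\Big)\ge(1-k\rho)(1-r)\,\varepsilon\ln\frac1\varepsilon-O(\varepsilon)-o(1).$$
For small $\varepsilon$ and large $K$, the right side is positive and $0<p_2<p_1<1$. □

**Corollary 1** *If $\rho<1/3$, all bounds in Fact 1 hold with some $\rho'<\rho$. The bounds for $c$-NN then hold for every $k$.*

**Proof:** Apply Theorem 1 with $k=3$. In $k$-way $c$-NN, replace the $k-1$ query sets by their intersection and their union. This leaves the resemblance with every data set unchanged. □

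## 5 Optimality at Rational Exponents

**Theorem 2** *If $\rho=a/b$ for positive integers $a<b$, then $\rho_k=\rho$ for all $k\ge b+1$. Moreover, $\rho_3=\rho$ for $\rho\in\{1/2,2/3,3/4\}$.* □

As in [10, 11], we test the hash on correlated random inputs. With three or more sets, we can afford to make one of them $\Omega$ itself. This fixes the union, and it lets us study a single bucket, the one containing $\Omega$.

A **pattern** $P$ is a distribution on $\{0,1\}^m$. Its **weight** is the probability of the all-ones vector. It generates random sets $A_1,\dots,A_m$: the membership vector of each element of $\Omega$ is drawn independently from $P$. If $P$ has weight $w$, the resemblance of $(\Omega,A_1,\dots,A_m)$ is distributed as $\mathrm{Binomial}(D,w)/D$.

For $F\subseteq2^\Omega$, write
$$P[F]=\Pr(A_1,\dots,A_m\in F).$$
Let $\mu_\alpha$ be the one-bit pattern with mean $\alpha$. Call a pattern **loose** if its first two bits take all four values with positive probability and are jointly independent of the remaining bits. Any pattern of two or more independent nonconstant bits is loose.

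**Lemma 1** *Let $P$ be a pattern of weight $r$ and let $Q_1,\dots,Q_L$ be loose patterns of weight $s$, all with at most $k-1$ bits. Suppose that for every $D$ and every $F\subseteq 2^\Omega$,*
$$\max_iQ_i[F]\ge P[F]^{1/\rho}.\tag{4}$$
*Then $\rho_k=\rho$.*

**Proof:** Let $(p_1,p_2)$ be achievable. For each $D$ take a corresponding hash $h$, and let $F_h=\{S:h(S)=h(\Omega)\}$. By the central limit theorem, the sets generated by $P$ form a near tuple with $\Omega$ with probability tending to $1/2$. Thus
$$\mathbb E\,P[F_h]\ge(1/2-o(1))\,p_1.$$

Next we show that $\limsup_D\mathbb E\,Q_i[F_h]\le p_2$. Let $t\in(-1,1)$ be the correlation of the first two bits of $Q_i$. Lower it slightly to $t'$, keeping their marginals and their independence from the other bits. The new pattern $Q'$ has weight less than $s$, so $\mathbb E\,Q'[F_h]\le p_2+o(1)$ by the law of large numbers.

Let $\hat f_1,\hat f_2$ be the coefficients of $1_F$ in the orthonormal Fourier bases for the two marginal product measures. Under $Q_i$,
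$$\Pr(A_1,A_2\in F)=\sum_{T\subseteq\Omega}t^{|T|}\hat f_1(T)\hat f_2(T),$$
and the same holds under $Q'$ with $t'$. By Cauchy–Schwarz and Parseval,
$$|Q_i[F]-Q'[F]|\le\sup_j|t^j-t'^j|.$$
This bound does not depend on $D$ or $F$, and it tends to zero as $t'\to t$. The claim follows.

Eq. (4) and Jensen's inequality now give $(p_1/2)^{1/\rho}\le Lp_2$. By concatenation, $(p_1^j,p_2^j)$ is achievable for every $j$. Apply the inequality to this pair, take $j$-th roots, and let $j\to\infty$. We obtain $p_1^{1/\rho}\le p_2$, so the exponent is at least $\rho$. □

**Proof of Theorem 2:** For $\rho=a/b$, let $P$ and $Q$ consist of $a$ and $b$ independent bits, each of mean $s^{1/b}$. Then $Q[F]=P[F]^{b/a}$ and Lemma 1 applies. This includes $\rho=1/2$ with $k=3$.

For $\rho\in\{2/3,3/4\}$, put $\alpha=r^2/s\in(r,1)$. Let $P$ generate nested sets $B\subseteq A$ with densities $r$ and $\alpha$. Let $Q_1$ generate two copies of $B$ that are conditionally independent given $A$. It is loose and has weight $r^2/\alpha=s$. By Cauchy–Schwarz,
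$$P[F]^2=\big(\mathbb E[1_F(A)\Pr(B\in F\mid A)]\big)^2\le\mu_\alpha[F]\,Q_1[F].$$

- If $\rho=3/4$, then $Q_2=\mu_\alpha\times\mu_\alpha$ has weight $s$, and $P[F]^4\le Q_1[F]^2Q_2[F]$.
- If $\rho=2/3$, then $Q_2=\mu_\alpha\times\mu_r$ has weight $s$. Since $P[F]\le\mu_r[F]$, we get $P[F]^3\le Q_1[F]Q_2[F]$.

Eq. (4) follows in both cases. □

## 6 Optimality at All Thresholds

The argument of Section 5 produces only rational exponents, and the arity it needs grows with the denominator. The next theorem removes both limitations.

**Theorem 3** *We have $\rho_k=\rho$ in each of the following cases.*

*(a) For some $0<\delta\le\frac14$, both $k\ge\frac1\rho+1+\delta$ and $k\ge2+\frac4{\delta(1-r)}$.*

*(b) $r\le\frac19$ and $k\ge\max\{5,\frac1\rho+2\}$.* □

We need a pattern that behaves like $q$ independent sets when $q$ is not an integer. For rational $q$, such patterns can be obtained from Finner's generalization of Hölder's inequality [6]. The following lemma covers a whole *interval* of exponents with a fixed number of bits. Its proof reduces to one coordinate, as does the related partition inequality of Kane and Tao [8].

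**Lemma 2** *Let $0<\alpha<1$ and $1<q\le2$. Let $m\ge4$ and $b$ be integers with*
$$\frac1q\le\frac bm\le\frac{1-\alpha}{1-\alpha^q}.\tag{5}$$
*There is an $m$-bit pattern $P$ of weight $\alpha^q$ such that $P[F]\le\mu_\alpha[F]^q$ for every $D$ and every $F\subseteq2^\Omega$.*

Equality holds for every subcube $F=\{S:S\supseteq T\}$. The proof uses one published inequality.

**Fact 2** (Carlen, Lieb and Loss [3, Eq. (1.4)]). *If $\pi$ is a uniform permutation of $\{1,\dots,m\}$ and $\phi_1,\dots,\phi_m$ are nonnegative functions, then*
$$\mathbb E\prod_j\phi_j(\pi(j))\le\prod_j\big(\mathbb E\,\phi_j(\pi(j))^2\big)^{1/2}.$$

**Proof of Lemma 2:** Since $b/m\le\frac{1-\alpha}{1-\alpha^q}<1$, there is a random variable $V\in\{0,b/m,1\}$ with
$$\Pr(V=0)=\alpha^q,\qquad \mathbb EV=1-\alpha.$$
Given $V$, let $X\in\{0,1\}^m$ be uniform among the vectors with exactly $Vm$ zeros. Let $P$ be the law of $X$. It has weight $\alpha^q$, and each bit has mean $\alpha$.

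*Step 1: a scalar inequality.* We claim that for all $y>0$,
$$\mathbb E\,y^{qV}\le(\alpha+(1-\alpha)y)^q.\tag{6}$$
Subtract $\alpha^q$ from both sides, divide by $y$, and substitute $y=w^\kappa$ with $\kappa=1/(q-1)\ge1$. The left side becomes
$$\mathbb E\big[w^{(qV-1)/(q-1)};\,V>0\big].$$
This is concave in $w$, because $1\le qV\le q$ when $V>0$. The right side becomes
$$q(1-\alpha)\int_0^1\big(\alpha+(1-\alpha)tw^\kappa\big)^{1/\kappa}dt.$$
This is convex in $w$, because the integrand is the $\ell_\kappa$ norm of a vector that is affine in $w$.

At $y=1$, both sides of Eq. (6) have value $1$ and derivative $q(1-\alpha)$. So the concave function and the convex function have a common tangent at $w=1$. This proves Eq. (6).

*Step 2: one coordinate.* We claim that for all $g_1,\dots,g_m:\{0,1\}\to[0,\infty)$,
$$\mathbb E\prod_jg_j(X_j)^{q/m}\le\prod_j\big(\mathbb E\,g_j(X_j)\big)^{q/m}.\tag{7}$$
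By continuity and scaling, assume $g_j>0$ and $\mathbb E g_j(X_j)=1$. For $x\in\{0,1\}$, put
$$u_x=\frac1m\sum_jg_j(x),\qquad \tilde g_j(x)=g_j(x)/u_x.$$
Then $\alpha u_1+(1-\alpha)u_0=1$, and $\frac1m\sum_j\tilde g_j(x)=1$ for both values of $x$. Since $X$ has exactly $Vm$ zeros,
$$\prod_jg_j(X_j)^{q/m}=u_1^{q(1-V)}u_0^{qV}\prod_j\tilde g_j(X_j)^{q/m}.$$

Given $V$, we may write $X_j=1[\pi(j)>Vm]$ for a uniform permutation $\pi$. Apply Fact 2, then Jensen's inequality with $2q/m\le1$, and then the AM–GM inequality:
$$\mathbb E\Big[\prod_j\tilde g_j(X_j)^{q/m}\,\Big|\,V\Big]\le\prod_j\big((1-V)\tilde g_j(1)+V\tilde g_j(0)\big)^{q/m}\le1.$$
The left side of Eq. (7) is therefore at most $u_1^q\,\mathbb E(u_0/u_1)^{qV}$. By Eq. (6), this is at most $(\alpha u_1+(1-\alpha)u_0)^q=1$.

*Step 3: all coordinates.* For nonnegative functions $f_j$ on $2^\Omega$, we have
$$\mathbb E\prod_jf_j(A_j)^{q/m}\le\prod_j(\mathbb Ef_j(A_j))^{q/m}.$$
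Indeed, condition on the membership vectors of all elements but the last. Eq. (7) replaces each $f_j$ by its average over the last coordinate, and induction on $D$ finishes the argument. Taking $f_j=1_F$ proves the lemma. □

**Padding.** The exponent can be raised by an integer $\ell$ at the cost of $\ell$ far bits. Suppose that $P$ has weight $r$, that the $Q_i$ have weight $r^\gamma$, and that $\max_iQ_i[F]\ge P[F]^\gamma$ for all $F$.

Append to $P$ the AND of its bits. The resulting pattern $P^+$ has weight $r$, and $P^+[F]\le\min\{P[F],\mu_r[F]\}$. Append $\ell$ independent bits of mean $r$ to each $Q_i$. The resulting patterns $Q_i^+$ have weight $r^{\gamma+\ell}$, and
$$\max_iQ_i^+[F]\ge P^+[F]^{\gamma+\ell}.\tag{8}$$

**Lemma 3** *Suppose $1/\rho=\ell+Np$, with integers $\ell\ge0$, $N\ge1$ and a real $p\in[\frac12,1)$. Suppose that some integers $m\ge4$ and $b$ satisfy*
$$p\le \frac bm\le\frac{1-r^p}{1-r}.\tag{9}$$
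*Then $\rho_k=\rho$ for $k\ge\max\{m+2,\ \ell+N+1\}$. If $\ell=0$, then $m+2$ may be replaced by $m+1$.*

**Proof:** Take $P$ from Lemma 2 with $\alpha=r^p$ and $q=1/p$. It has weight $r$. Let $Q$ consist of $N$ independent bits of mean $\alpha$. Then $Q[F]=\mu_\alpha[F]^N\ge P[F]^{Np}$. If $\ell>0$, pad using Eq. (8). The far pattern has $\ell+N\ge2$ independent bits, so it is loose, and Lemma 1 applies. □

**Proof of Theorem 3:** (a) Write $1/\rho=j+1+f$, with an integer $j\ge0$ and $0\le f<1$. Choose the parameters of Lemma 3 as follows.

| Range of $f$ | $\ell$ | $N$ | $p$ | $\ell+N+1$ |
|---|---|---|---|---|
| $f\le 1/2$ | $j$ | 2 | $(1+f)/2$ | $j+3$ |
| $1/2<f\le1-\delta$ | $j+1$ | 1 | $f$ | $j+3$ |
| $f>1-\delta$ | $j$ | 3 | $(1+f)/3$ | $j+4$ |

In each row, $1/2\le p\le1-\delta$. Also $\ell+N+1\le k$, because $k$ is an integer and $k\ge j+2+f+\delta$.

The power series of $1-(1-z)^p$ has positive coefficients and begins $pz+\frac12p(1-p)z^2$. Taking $z=1-r$, we see that the interval in Eq. (9) has length at least
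$$\tfrac12p(1-p)(1-r)\ge\tfrac14\delta(1-r)\ge\frac1{k-2}.$$
It therefore contains a fraction with denominator $m=k-2\ge16$, and Lemma 3 applies.

(b) For $r\le1/9$ and $p\in[\frac12,\frac34]$,
$$\frac{1-r^p}{1-r}\ge\frac1{1+\sqrt r}\ge\frac34,$$
so Eq. (9) holds with $m=4$ and $b=3$.

If $1/\rho\le3$, take $\ell=0$ and $N\in\{2,3,4\}$. This is possible because the intervals $[N/2,3N/4]$ cover $[1,3]$, and Lemma 3 then needs only $k\ge5$. If $1/\rho>3$, then $k\ge6=m+2$, and we use the table with $\delta=1/4$. □

When $\rho\le(1-r)/32$, we may take $\delta=8\rho/(1-r)$ in part (a). Together with Theorem 1, this gives
$$\Big\lceil\frac1\rho\Big\rceil\le k^*\le\Big\lceil\frac1\rho+1+\frac{8\rho}{1-r}\Big\rceil .$$
For $r$ close to $1$, part (a) needs an arity of order $1/(1-r)$. Using sets of many different densities reduces this to a logarithm.

**Theorem 4** *For all $0<s<r<1$, we have $\rho_k=\rho$ whenever $k\ge\frac1\rho+11\log_2\frac1{1-r}+120$.* □

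The idea is to represent the leading binary digits of the exponent by independent sets, and to let Lemma 2 absorb the remainder.

**Proof of Theorem 4:** Write $1/\rho=\ell+\gamma$, with an integer $\ell\ge0$ and $1<\gamma\le2$. Put
$$J=\Big\lceil\log_2\frac1{1-r}\Big\rceil+10,\qquad \alpha_j=r^{\gamma2^{-j}}\quad(4\le j\le J).$$

*The near pattern.* The number $\frac1\gamma-\frac3{32}-3\sum_{j=4}^J2^{-j}$ lies in $(0,1)$. Its binary expansion yields
$$\frac1\gamma=\frac q{16}+\sum_{j=4}^Jn_j2^{-j},$$
with integers $3\le n_4\le18$ and $n_j\in\{3,4\}$ for $j>4$, and with $\frac32\le q\le\frac32+16\cdot2^{-J}$.

Let $z=1-\alpha_4$. Then $z\ge1-r^{1/16}\ge(1-r)/16$, so $q\le\frac32+\frac z4<2$. By Taylor's theorem,
$$1-\alpha_4^q\le qz-\tfrac12q(q-1)z^2\le\tfrac32z.$$
Thus Eq. (5) holds for $\alpha_4$ and $q$, with $m=6$ and $b=4$.

Let $P$ consist of the pattern from Lemma 2 together with $n_j$ further independent bits of mean $\alpha_j$, for each $j$. Put $a_4=n_4+q$, and $a_j=n_j$ for $j>4$. Then $P$ has weight $r$, and
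$$P[F]\le\prod_j\mu_{\alpha_j}[F]^{a_j}.\tag{10}$$

*The far patterns.* We would like to use $\gamma a_j$ independent bits of mean $\alpha_j$. We round these numbers to integers without changing the weight.

Let $T_j=\gamma\sum_{i=j}^Ja_i2^{-i}$, so that $T_4=1$ and $T_{J+1}=0$. For $5\le j\le J$, round $T_j$ randomly to a neighboring multiple $T'_j$ of $2^{1-j}$, with $\mathbb ET_j'=T_j$. Set $T'_4=1$, $T'_{J+1}=0$, and
$$N_j=2^j(T'_j-T'_{j+1}).$$
Each $N_j$ is an integer with $\mathbb EN_j=\gamma a_j$ and $|N_j-\gamma a_j|<3$. It is nonnegative because $a_j\ge3$. Moreover, $\sum_jN_j2^{-j}=1$.

For each of the finitely many outcomes, let $Q_i$ consist of $N_j$ independent bits of mean $\alpha_j$, for each $j$. It has weight $r^\gamma$ and at least 16 bits, so it is loose. If $P[F]>0$, all factors in Eq. (10) are positive, and averaging over the rounding gives
$$\mathbb E_i\ln Q_i[F]=\gamma\sum_ja_j\ln\mu_{\alpha_j}[F]\ge\gamma\ln P[F].$$
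Hence $\max_iQ_i[F]\ge P[F]^\gamma$, which also holds trivially when $P[F]=0$. Padding by $\ell$ gives Eq. (4).

*Counting bits.* The padded near pattern has at most $4J+9$ bits. Each padded far pattern has at most
$$\ell+\sum_j(2a_j+3)\le\ell+11J-1$$
bits. Lemma 1 therefore applies once $k\ge\ell+11J$, and this follows from the hypothesis. □

**Probabilities that depend on $D$.** Suppose the inequalities on $k$ and $r$ in Theorem 3 or 4 are strict. Then the lower bound $\rho-o(1)$ holds for any sequence of families with $p_2\ge e^{-o(D)}$, the regime considered in [11].

To see this, use the patterns for nearby thresholds $r'>r$ and $s'<s$, with exponent $\rho'$. By Hoeffding's inequality, they give near and far tuples for $(r,s)$ except with probability $e^{-\zeta D}$, for some $\zeta>0$. Eq. (4) then yields $(p_1/2)^{1/\rho'}\le L(p_2+e^{-\zeta D})$ for large $D$. By concatenation we may assume $e^{-o(D)}\le p_2\le1/D$, so the exponent is at least $\rho'-o(1)$. Finally, let $\rho'\to\rho$.

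## 7 Examples

Table 1 applies the results at several thresholds. The fourth column comes from Theorem 1.

Table 1: Arities at which minwise hashing is provably suboptimal or provably optimal.

| $R_0$ | $cR_0$ | $1/\rho$ | Suboptimal for | Optimal for | Optimality from |
|---|---|---|---|---|---|
| 0.1 | 0.05 | 1.30 | — | $k\ge5$ | Theorem 3(b) |
| 0.8 | 0.64 | 2 | — | $k\ge3$ | Theorem 2 |
| 0.1 | 0.0005 | 3.30 | $k\le3$ | $k\ge6$ | Theorem 3(b) |
| 0.5 | 0.0625 | 4 | $k\le3$ | $k\ge5$ | Theorem 2 |
| 0.9 | 0.5 | 6.58 | $k\le6$ | $k\ge10$ | Lemma 3 |

The last row uses $\ell=3$, $N=6$ and $b/m=3/5$. Here Eq. (9) reads $0.596\ldots\le0.6\le0.609\ldots$. As this shows, applying Lemma 3 directly can give a much smaller arity than the worst-case constants of Theorem 4.

## 8 Future Work

***The remaining window.*** For fixed $R_0$ and large $k$, minwise hashing is optimal when $1/\rho\le k-1-O(1/k)$ and suboptimal when $1/\rho>k$. We have not settled the range in between, apart from the point $1/\rho=k-1$. The gap arises because our lower bounds spend one of the $k$ sets on $\Omega$.

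***Very high similarity.*** We do not know whether the logarithm in Theorem 4 is necessary. It is possible that $k^*\le1/\rho+O(1)$ uniformly in $R_0$.

***Three sets.*** For $k=3$, we have shown optimality at $\rho=1/2,2/3,3/4$ and suboptimality for $\rho<1/3$. The other values of $\rho$ remain open, as does the exact value of $\rho_k$ below the critical arity.

## 9 Conclusions

Minwise hashing offers the same exponent at every arity, but whether that exponent can be improved depends on the arity. Below $1/\rho$, a better hash exists. Slightly above $1/\rho$, none does. In particular, for every choice of thresholds, minwise hashing has the best exponent of any hash family that serves all arities at once.
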